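# The Price of Hidden Actions in Online Multiagent Planning: Classifying Domains by Their PAC Guarantees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online planners in multiagent settings often infer another agent's behavior from imperfect observations of its actions. We ask how many interactions a PAC guarantee then requires when the state and the rewards are hidden. For finite deterministic domains in which the other agent drives the state and may wait, we show that the algebra of the transitions decides the answer. With a noisy sensor and horizon $T$, every such domain falls into one of four separated regimes: constant, $\exp(\tilde\Theta(T^{1/3}))$, between $\exp(\Omega(T^{2/5}))$ and $\exp(\tilde O(T^{1/2}))$, or $\exp(\Theta(T))$. The top of the third regime is attained. Against agents that ignore the planner, that regime contains infinitely many growth rates. With a sensor that misses actions but never misreports them, polynomially many interactions suffice exactly in the domains of the first two regimes. The upper bounds make no assumption about the true model. The lower bounds hold even when it is one of two known models.

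**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** online planning; hidden actions; sample complexity; transition monoids

## 1. INTRODUCTION

An agent that plans among others seldom sees exactly what they do. It receives imperfect signals, infers a model from them, and plans against that model. Chen, Doshi and Zeng [7] organize this loop into OPIAM, an algorithm that adapts a limited model space within an interactive dynamic influence diagram (I-DID) [9]. Their PAC analysis uses polynomially many interactions. However, it treats the decoded paths of the other agent as samples of its true behavior, and it assumes that the true model is among the candidates. When the true model is absent, they find experimentally that combinations of models which fit the observations can still plan well.

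We study the question behind this analysis. A subject agent repeatedly meets another agent whose behavior is fixed but arbitrary, and it senses that agent's actions imperfectly. How many interactions does it need to know that a plan is good? The question arises in a strategy game, where scouting reports must reveal what an opponent has built. It also arises in reconnaissance, where a fugitive's position must be inferred from its sensed moves.

The difficulty is that the state depends on the whole action sequence, and a long sequence is almost never sensed without error. This paper makes the following contributions:

1. We give an algorithm that evaluates any closed-loop plan against any fixed behavior, including one that reacts to the subject agent. It therefore provides a guarantee when the true model lies outside every model space considered.
2. We prove lower bounds for every domain of our setting, using only two models. Together, the bounds classify the domains (Theorem 1). For instance, subexponentially many interactions suffice if and only if no action sequence, when repeated, cycles through two or more states.
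3. We show that the one class with a range of exponents really has a range (Theorem 2). Tracking an agent that moves obliviously in a corridor gives infinitely many growth rates as the corridor gets longer.

## 2. BACKGROUND: PLANNING WITH HIDDEN ACTIONS

### 2.1 Representation

A *domain* consists of a finite state set $S$, an initial state $s_0$, a finite action set $A_j$ for the other agent $j$, deterministic transitions $s\mapsto s\cdot b$ for $b\in A_j$, and a sensor $O$. All states are reachable, and one action, *wait*, fixes every state. The subject agent $i$ has a finite action set and a reward function $R$ with values in $[0,1]$. It knows the domain and $R$.

An interaction has $T$ steps. At step $t$, agent $i$ chooses $a_t$, agent $j$ chooses $x_t$, and the state becomes $s_t=s_{t-1}\cdot x_t$. Agent $i$ earns $R(s_t,a_t,x_t)$. It observes only a private signal $y_t$, drawn afresh from $O(\cdot\mid x_t)$. We consider two kinds of sensor:

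- A **noisy** sensor is a finite stochastic matrix with positive entries and linearly independent rows.
- A **lossy** sensor reports $x_t$ with probability $\rho\in(0,1)$ and "?" otherwise.

A *plan* $\pi$ maps $i$'s record of actions and signals to a distribution over its next action. A *behavior*, or model, $m$ maps the earlier actions of both agents to a distribution over $x_t$. It is *oblivious* if it ignores $i$'s actions. We write $V(\pi,m)$ for the expected reward per step.

### 2.2 Solutions

Agent $j$ uses the same behavior $m^*$, independently, in every interaction. Agent $i$ may act as it likes while learning.

**DEFINITION 1 (SAMPLE COMPLEXITIES).** *$N_{\rm eval}(T,\epsilon)$ is the least number of interactions that suffices, for any given $R$ and $\pi$, to estimate $V(\pi,m^*)$ within $\epsilon$ with probability $7/8$, whatever $m^*$ is. $N_{\rm plan}(T,\epsilon)$ is the least number that suffices, for any given $R$ and any given pair of models containing $m^*$, to find an $\epsilon$-optimal plan with probability $3/4$.*

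Evaluating the best responses to the two models shows that

$$N_{\rm plan}(T,2\epsilon)\le 2N_{\rm eval}(T,\epsilon).\tag{1}$$

More generally, suppose that a limited model space produces $K$ plans. By taking medians, $O(K\log(K/\delta))\,N_{\rm eval}$ interactions select a plan within $2\epsilon$ of the best of them with probability $1-\delta$.

Hidden constants may depend on the domain. A tilde hides powers of $\log(T/\epsilon)$.

### 2.3 Classes of Domains

Each word over $A_j$ acts on $S$. These maps, composed from left to right, form the *transition monoid* $M$. Every $u\in M$ has a unique idempotent power $u^\omega$. The monoid is *aperiodic* if $u^\omega u=u^\omega$ for all $u$. It belongs to the variety **DA** [21] if

$$(uv)^\omega\,u\,(uv)^\omega=(uv)^\omega\quad\text{for all }u,v\in M.$$

Taking $v=1$ shows that monoids in **DA** are aperiodic.

**DEFINITION 2 (CLASSES).** *A domain is in class I if $M=\{1\}$, in class II if $M\ne\{1\}$ is in* **DA***, in class III if $M$ is aperiodic but not in* **DA***, and in class IV otherwise.*

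**EXAMPLE 1.** *A technology tree, where a state once left is never revisited, is in class II. So is a switch with separate on and off actions. A switch with a toggle action is in class IV.*

*In a corridor of $w\ge3$ cells, $j$ moves left, moves right or waits, and a move into a wall has no effect. The moves preserve the order of the cells, so $M$ is aperiodic. The identity above fails for $u=$ right and $v=$ left, so the corridor is in class III.*

We use two published results. Call a set of words of the form $B_1\times\dots\times B_n$ a *box*.

**FACT A** [16, 21]. *A language recognized by a monoid in* **DA** *is a finite disjoint union of products $B_0^*b_1B_1^*\cdots b_kB_k^*$, in each of which every word has a unique factorization. Hence its words of length $n$ form a disjoint union of $n^{O(1)}$ boxes.*

**FACT B** [1, 15]. *A language recognized by a finite aperiodic monoid has quantum query complexity $O(\sqrt n\,\mathrm{polylog}\,n)$.*

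By majority voting and the polynomial method [5], Fact B gives the following for each $L\ge1$. There is a function $P$ on words of length $n$, with values in $[0,1]$, that is within $e^{-L}$ of the language's indicator. It is a sum of functions of at most $d=O(L\sqrt n\,\mathrm{polylog}\,n)$ positions each. Inclusion–exclusion against a fixed letter then writes it as

$$P(x)=\sum_{|J|\le d}\ \sum_{b_J}c_{J,b_J}\prod_{t\in J}\mathbf 1[x_t=b_t],\qquad |c_{J,b_J}|\le2^d.\tag{2}$$

## 3. ONLINE EVALUATION WITHOUT A MODEL SPACE

Our algorithm never decodes $j$'s path. It replaces the reward by a surrogate whose terms each involve few hidden actions but may involve all of $i$'s signals.

### 3.1 Algorithm Outline

Both sensors have independent rows, so there are functions $\psi_b$ with

$$\sum_oO(o\mid x)\,\psi_b(o)=\mathbf 1[x=b].$$

Let $C=|A_j|\max_{b,o}|\psi_b(o)|\ge1$, and let $h$ denote $i$'s record.

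**DEFINITION 3 (COST).** *The cost $\|F\|$ of a function $F(x,h)$ is the minimum of $\sum_JC^{|J|}\max|F_J|$ over all decompositions $F=\sum_{J\subseteq[T]}F_J(x_J,h)$.*

Cost is subadditive and submultiplicative, and it bounds $\max|F|$. Figure 1 shows how to estimate the mean of $F$. At the steps in $J$, agent $i$ withholds the real signal from its own plan. Agent $j$ therefore cannot react to the noise in that signal.

> **PROBE**(plan $\pi$, minimum-cost decomposition $F=\sum_JF_J$)
> 1. Draw $J$ with probability $p_J=C^{|J|}\max|F_J|/\|F\|$.
> 2. At each step $t$, act by $\pi$ on the record so far and receive the real signal $o_t$.
>    - If $t\notin J$, record $y_t=o_t$.
>    - If $t\in J$, draw $g_t$ uniformly from $A_j$ and record $y_t\sim O(\cdot\mid g_t)$.
> 3. Return $p_J^{-1}F_J(g_J,h)\prod_{t\in J}|A_j|\,\psi_{g_t}(o_t)$.

**Figure 1: One interaction of the evaluation algorithm.**

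**LEMMA 1.** *The output of* PROBE *is at most $\|F\|$ in absolute value. For every behavior, its mean is the expectation of $F$ under ordinary execution of $\pi$.*

### 3.2 Surrogate Selection

We need cheap surrogates for the indicators $\mathbf 1[s_t=s]$. Write $|X|_p=(\mathbb E|X|^p)^{1/p}$.

**DEFINITION 4 (EXPONENT).** *A family of indicators of sets of words has exponent $\alpha$ if for every $p\ge1$ there is a constant $c$ with the following property. For each member $f$ on words of length $n$ and each $L\ge\ln 3n$, some $F(x,y)$ satisfies*

$$\ln\|F\|\le c\,n^\alpha L^c\quad\text{and}\quad|F-f|_p\le e^{-L}$$

*under every plan and behavior. For an* oblivious exponent, *we require this only under oblivious behaviors, or equivalently for each fixed $x$.*

Sums of polynomially many terms preserve exponents. So do products of two factors, by Cauchy–Schwarz and the identity

$$FG-fg=(F-f)(G-g)+f(G-g)+g(F-f).$$

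A surrogate that ignores the signals needs degree of order $\sqrt n$ merely to test whether $j$ always waited. The next lemma does better by using the signals to locate a count roughly before testing whether it is zero.

**LEMMA 2.** *Let $Q(x)$ take nonnegative integer values. Suppose that $\hat Q(y)$ and $\nu\ge1$ satisfy $\Pr(|Q-\hat Q|>r)\le2e^{-r^2/\nu}$ for all $r>0$. Let $p\ge1$ and $L\ge\max\{1,\ln(1+\|Q\|)\}$. There is an $F$, depending only on $Q,\hat Q,\nu,p,L$, with*

$$\big|F-\mathbf 1[Q=0]\big|_p\le6e^{-L},\qquad\ln\|F\|\le3(4p\nu)^{1/3}L^{8/3}.$$

## 4. PAC BOUNDS AND CLASSIFICATION

Lemmas 1 and 2 lead to the upper bounds. All proofs are in the Appendix.

**PROPOSITION 1.** *For either sensor, $N_{\rm eval}(T,\epsilon)$ is $O(\epsilon^{-2})$ in class I, $\exp(\tilde O(T^{1/3}))$ in class II, $\exp(\tilde O(T^{1/2}))$ in class III, and $e^{O(T)}\epsilon^{-2}$ in class IV. For a lossy sensor in class II it is $(T/\epsilon)^{O(1)}$.*

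For the lower bounds we construct two oblivious models that look alike but call for different plans.

**LEMMA 3.** *Let $\gamma\in(0,1]$, and let $\mu_0,\mu_1$ be distributions on words of a common length at most $T/2$. Suppose that the final state differs from some $s^*$ with probability at most $\gamma^2/32$ under $\mu_0$ and at least $\gamma$ under $\mu_1$. If their signal distributions are within $\Delta\le\gamma/4$ in total variation, then $N_{\rm plan}(T,\gamma^2/64)\ge1/(2\Delta)$.*

Most of our pairs are built from blocks. A *gadget* is a pair of distributions, *safe* and *risky*, on words of a common length. Let $P_0,P_1$ be their signal distributions. For $q\ge2$ and $\lambda\in[0,q]$, let $D_\lambda$ concatenate $q$ independent blocks, each of which is risky with probability $\lambda/q$ and safe otherwise. Put

$$P_*=(1-1/q)P_0+P_1/q,\qquad\kappa=\sum(P_1-P_0)^2/P_*.$$

Since $P_*\ge P_0/2$ and $P_*\ge(P_0+P_1)/q$, we have

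$$\kappa\le2\chi^2(P_1\|P_0)\quad\text{and}\quad\kappa\le q\sum|P_1-P_0|.\tag{3}$$

**LEMMA 4.** *For each $\beta\in(0,1)$ there is a $c>0$ with the following property. For every gadget and $q$, there are mixtures $\mu_0,\mu_1$ of the $D_\lambda$, with weight at least $1-\beta$ on $D_0$ and $D_1$ respectively, whose signal distributions are within $2^{-d}$ in total variation. Here*

$$d=\big\lfloor c\min\{\sqrt q,\ (q/\kappa)^{1/3}\}\big\rfloor.$$

To make $\kappa$ small, we spread a few actions over many positions. A *zone* for a word $v$ consists of $\ell$ slots of length $|v|$. Given a number $Z$, we write $v$ in $Z$ uniformly chosen distinct slots and wait elsewhere.

**LEMMA 5.** *Fix a noisy sensor and an integer $k\ge1$. Let a block consist of fixed words and one or two zones, filled independently using the same $Z$. Draw $Z$ from $\mathrm{Bin}(k,1/2)$, conditioned on $Z\not\equiv k \pmod 2$ in safe blocks and on $Z\equiv k\pmod 2$ in risky blocks. Then $\kappa=O(\ell^{-k})$.*

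**PROPOSITION 2.** *Every domain has an $\epsilon_0>0$ for which $N_{\rm plan}(T,\epsilon_0)$ obeys the lower bound for its class in Table 1, even with oblivious models.*

Propositions 1 and 2 together with (1) give our main result.

**THEOREM 1.** *For every domain and every sufficiently small fixed $\epsilon>0$, both $N_{\rm eval}$ and $N_{\rm plan}$ grow with $T$ as in Table 1. This remains true if only oblivious behaviors are allowed.*

| Class | Noisy sensor | Lossy sensor |
|---|---|---|
| I | $O(1)$ | $O(1)$ |
| II | $\exp(\tilde\Theta(T^{1/3}))$ | $T^{O(1)}$ |
| III | $\exp(\Omega(T^{2/5}))$ to $\exp(\tilde O(T^{1/2}))$ | $\exp(\tilde\Omega(T^{1/3}))$ to $\exp(\tilde O(T^{1/2}))$ |
| IV | $\exp(\Theta(T))$ | $\exp(\Theta(T))$ |

**Table 1: Interactions needed for a PAC guarantee.**

Thus, in a technology tree, a sensor that misses 99% of the actions permits a polynomial guarantee. A noisy sensor with a 1% error rate does not.

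The theorem also quantifies when fitting the observations justifies a plan. Suppose that, under every plan, a combination $m$ of models produces records within $1/(2N_{\rm eval})$ of the true ones in total variation. The evaluator's outputs under $m$ and $m^*$ are then within $1/2$ in total variation, so $|V(\pi,m)-V(\pi,m^*)|\le2\epsilon$ for all $\pi$. A best response to $m$ is therefore $4\epsilon$-optimal. Where Table 1 has a superpolynomial lower bound, the pairs in Proposition 2 show that a correspondingly close fit is necessary.

## 5. RESULTS FOR TWO PROBLEM DOMAINS

Two domains show that the noisy entry for class III cannot be replaced by a single exponent. One is the corridor of Example 1.

The other is the *warning domain*, with states clear $<$ warned $<$ out. Besides waiting, $j$ may *offend*, which takes clear to warned and warned to out, or *apologize*, which takes warned to clear. All other transitions fix the state. The actions preserve the order, and the **DA** identity fails for $u=$ offend and $v=$ apologize. The domain is therefore in class III.

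**THEOREM 2.** *Fix a noisy sensor. In each of the following domains, for every sufficiently small fixed $\epsilon$, both sample complexities satisfy the stated bounds.*

*(a) In the warning domain they are $\exp(\tilde\Theta(T^{1/2}))$, for arbitrary or for oblivious behaviors.*

*(b) In the corridor of $w\ge3$ cells they are $\exp(\Omega(T^{(w-1)/(2w-1)}))$, even for oblivious behaviors. For oblivious behaviors they are also $\exp(\tilde O(T^\alpha))$ for some $\alpha<1/2$ that depends on $w$.*

The lower exponents in (b) tend to $1/2$, while each corridor stays below $1/2$. Against oblivious agents, corridors therefore have infinitely many distinct growth rates.

## 6. RELATED WORK

Our problem setting comes from Chen, Doshi and Zeng [7]. Online planners for ad hoc teams [2, 24] observe the other agents' actions. Polynomial guarantees for partially observable Markov games [3, 11] assume that observations reveal the hidden state statistically. Our sensors report only the latest action.

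The closest statistical results concern *population recovery* [10, 23], the task of estimating the probability of one string from corrupted samples. Moitra and Saks [12] give a polynomial bound under erasures. De, O'Donnell and Servedio [8] and Polyanskiy, Suresh and Wu [14] obtain $\exp(\Theta(n^{1/3}))$ under bit flips. This corresponds to estimating the final state of a single two-state domain of class II with an oblivious agent, and there their bounds are sharper than ours in the logarithmic factors. Theorem 1 treats all transition monoids, closed-loop plans and reacting agents. It also identifies **DA** as the exact extent of both earlier rates.

Regular languages have been classified by communication complexity [22], quantum query complexity [1] and testability [4]. We use the upper bound of Aaronson, Grier and Schaeffer [1]. Their classification puts classes II and III together at $\tilde\Theta(\sqrt n)$, whereas sensing noise separates these classes and subdivides class III.

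Several of our tools have precedents. The weights in Lemma 4 adapt Špalek's dual polynomial [18]. Theorem 2(a) uses the one-sided composition idea of Bun and Thaler [6] and Sherstov [17]. The Poisson smoothing in Proposition 1 comes from [13, 14]. Locating a quantity before applying a polynomial is familiar from functional estimation [25], and the signed weights in PROBE resemble probabilistic error cancellation [20].

## 7. CONCLUDING REMARKS

When actions, states and rewards are hidden, a limited model space does not by itself make PAC planning affordable. Two models already give the lower bounds of Table 1, and its upper bounds need no model space at all. Which row applies can be decided by checking two identities in the transition monoid.

We have not determined the exact exponent of every class III domain, including the corridors. The classification also assumes deterministic transitions driven by $j$ and a sensor that does not depend on the state. Extending it to hidden chance moves and state-dependent sensors, as in general I-DIDs, remains open.

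## APPENDIX

**PROOF OF LEMMA 1.** The bound follows from the choice of $p_J$. Fix $J$. For $t\in J$, the signal $o_t$ affects nothing except its own weight. Averaging over it therefore replaces $\psi_{g_t}(o_t)$ by $\mathbf 1[g_t=x_t]$. Summing over $g_t$ then gives the recorded signal the weight

$$\sum_g|A_j|^{-1}O(y_t\mid g)\,|A_j|\,\mathbf 1[g=x_t]=O(y_t\mid x_t).$$

Each trajectory $(x,h)$ thus receives its ordinary probability, multiplied by $F_J(x_J,h)/p_J$. Averaging over $J$ completes the proof. □

**PROOF OF LEMMA 2.** Put $r=(4p\nu L^2)^{2/3}$ and $d=\lceil2\sqrt r\,L\rceil\le3\sqrt r\,L$. With $\mathsf T_d$ the Chebyshev polynomial, define

$$\phi(z)=\mathsf T_d\Big(\frac{2r+1-2z}{2r-1}\Big)\Big/\,\mathsf T_d\Big(\frac{2r+1}{2r-1}\Big),\qquad F=\mathbf 1[\hat Q\le r]\,\phi(Q).$$

The denominator is at least $\frac12(1+r^{-1/2})^d\ge\frac12e^L$. Hence $\phi(0)=1$ and $|\phi|\le2e^{-L}$ on $[1,2r]$. All roots $z_k$ of $\phi$ lie in $[1,2r]$, and $\phi(z)=\prod_k(1-z/z_k)$. The indicator has cost at most one, so

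$$\|F\|\le(1+\|Q\|)^d\le e^{3\sqrt rL^2}.$$

This is the claimed cost.

Suppose that $|Q-\hat Q|\le r$. If $Q=0$ then $F=1$. If $1\le Q\le2r$ then $|F|\le2e^{-L}$. If $Q>2r$ then $F=0$. The complementary event contributes at most

$$2e^{3\sqrt rL^2}\cdot2e^{-r^2/(p\nu)}=4e^{-\sqrt rL^2}\le4e^{-L}$$

to the $p$-norm of the error. □

**PROOF OF PROPOSITION 1.** The value of $\pi$ is the expectation of

$$\frac1T\sum_t\sum_s\mathbf 1[s_t=s]\,R(s,a_t,x_t).\tag{4}$$

This function has cost at most $C$ in class I and at most $C^T$ in every class. By Lemma 1 and Hoeffding's inequality, $O(\|F\|^2/\epsilon^2)$ probes estimate $\mathbb EF$ within $\epsilon/2$. This settles classes I and IV.

If the state indicators have exponent $\alpha$, substitute their surrogates in (4), with $p=1$ and $L=\ln(3T|S|/\epsilon)$. The bias is at most $\epsilon/3$ and the cost is $\exp(\tilde O(T^\alpha))$.

*Class III.* The expansion (2) has cost $e^{O(d\log 3n)}$, which gives $\alpha=1/2$.

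*Class II.* By Fact A it suffices to treat a box. Take

$$Q=\sum_t\mathbf 1[x_t\notin B_t],\qquad\hat Q=\sum_t\sum_{b\notin B_t}\psi_b(y_t).$$

Each $y_t$ is drawn afresh given $x_t$. So under every plan and behavior, $Q-\hat Q$ is a sum of bounded martingale differences. Azuma's inequality gives $\nu=O(n)$, and $\|Q\|\le Cn$. Lemma 2 gives $\alpha=1/3$.

*Class II with a lossy sensor.* Split the reward at step $t$ according to $(s_{t-1},x_t)$. By Fact A, the value is then a sum of $T^{O(1)}$ terms $\mathbb E[U\,\mathbf 1[Q=0]]$. Here $U\in[0,1]$ is determined by $i$'s actions, and $Q$ counts the violations of a box as above.

To estimate one term, run $\pi$ but show it "?" whenever the sensor reports a violation. This leaves the probability of every trajectory with $Q=0$ unchanged. At a violation, $\pi$ sees "?" whether or not the sensor reported it. Given all actions, the number $Q'$ of reported violations is therefore $\mathrm{Bin}(Q,\rho)$.

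Let $\theta=(1-\rho)/\rho$, let $\Lambda$ be Poisson with mean $\lambda$, and put $g(k)=(-\theta)^k\Pr(\Lambda\ge k)$. Then $g(0)=1$ and $|g|\le\mathbb E(1+\theta)^\Lambda=e^{\lambda\theta}$. For $z\ge1$,

$$\begin{aligned}\mathbb E\,g(\mathrm{Bin}(z,\rho))&=(1-\rho)^z\,\mathbb E\sum_{k\le\Lambda}(-1)^k\binom zk\\&=(1-\rho)^z\,\mathbb E\Big[(-1)^\Lambda\binom{z-1}\Lambda\Big]=(1-\rho)^ze^{-\lambda}\mathsf L_{z-1}(\lambda).\end{aligned}$$

The Laguerre polynomials satisfy $|\mathsf L_k(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$ [19]. So $Ug(Q')$ has bias at most $e^{-\lambda/2}$ and magnitude at most $e^{\lambda\theta}$. Taking $\lambda$ to be a large multiple of $\log(T/\epsilon)$ and applying Hoeffding's inequality to each term gives the polynomial bound. □

**PROOF OF LEMMA 3.** Model $m_k$ draws a word from $\mu_k$ and then waits. Give $i$ two actions: *pass* earns $\gamma/2$, and *alarm* earns $\mathbf 1[s_t\ne s^*]$. For a given plan, let $b_k$ be its average probability of alarm during the final waiting period under $m_k$. Then $|b_0-b_1|\le\Delta$.

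Over that period, always passing gains at least $\gamma b_0/2-\gamma^2/32$ per step under $m_0$. Always alarming gains at least $\gamma/2-b_1$ per step under $m_1$. The period covers at least half of the horizon. If the plan were $\gamma^2/64$-optimal for both models, both gains would be at most $\gamma^2/32$. This would give $b_0\le\gamma/8$ and $b_1\ge15\gamma/32$, contradicting $\Delta\le\gamma/4$.

A successful learner therefore distinguishes the models with advantage at least $1/2$. Its signals over $N$ interactions differ by at most $N\Delta$ in total variation. □

**PROOF OF LEMMA 4.** Let $G=7/\beta$ and $c=1/(3G)$. The case $d=0$ is trivial. Otherwise take the $d+2$ nodes $0$, $1$ and $Gk^2$ for $1\le k\le d$. They all lie in $[0,q]$. The divided-difference weights

$$z_\lambda=\prod_{\lambda'\ne\lambda}(\lambda-\lambda')^{-1}$$

annihilate polynomials of degree at most $d$. The weights $z_0,z_1$ have opposite signs, $|z_1|\ge|z_0|$, and

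$$\frac{|z_{Gk^2}|}{|z_0|}=\frac{2(d!)^2}{(Gk^2-1)(d-k)!(d+k)!}\le\frac4{Gk^2}.$$

These ratios sum to at most $\beta$. Normalize the positive and negative parts of $z$, which have equal mass. We obtain two distributions of $\lambda$ with the same first $d$ moments and with mass at least $1-\beta$ at $0$ and at $1$ respectively. These define $\mu_0$ and $\mu_1$.

Let $\xi_k$ be the value of $(P_1-P_0)/P_*$ on block $k$. Under $P_*^{\otimes q}$, these variables are independent with mean $0$ and variance $\kappa$. The signal density of $D_\lambda$ relative to $P_*^{\otimes q}$ is $\prod_k\big(1+(\lambda-1)\xi_k/q\big)$.

Expand this density in powers of $\lambda-1$. Powers up to $d$ contribute equally to both mixtures. At every node, the term of power $r>d$ has $L_2$ norm at most

$$\Big(\frac{Gd^2}q\Big)^r\binom qr^{1/2}\kappa^{r/2}\le\Big(\frac{eG^2d^3\kappa}q\Big)^{r/2}\le2^{-r}.$$

Summing over $r>d$ for both mixtures bounds their $L_1$ distance by $2\cdot2^{-d}$. □

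**PROOF OF LEMMA 5.** Use as reference the signal distribution of a block whose slots are all empty. Let $1+\xi_t$ be the likelihood ratio for filling slot $t$. It lies between positive constants. Under the reference, the $\xi_t$ are independent with mean zero.

Given $Z$, a zone has density $\sum_r\binom ZrU_r$, where $U_r$ is the average of $\prod_{t\in I}\xi_t$ over the $r$-element sets $I$ of its slots. Orthogonality gives $\mathbb EU_r^2=O(\ell^{-r})$. Two zones have density

$$\sum_{r,r'}\binom Zr\binom Z{r'}U_rU'_{r'}.$$

The two distributions of $Z$ agree on polynomials of degree below $k$, so all terms with $r+r'<k$ cancel. For one zone, take $r'=0$. The difference between the safe and risky densities thus has squared $L_2$ norm $O(\ell^{-k})$. The safe density is bounded below by a positive constant, so (3) finishes the proof. □

**PROOF OF PROPOSITION 2.** Call a gadget *effective* if there are states $s^*\ne s'$ and a constant $\gamma_0>0$ such that:

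- every safe word fixes both $s^*$ and $s'$;
- a risky word takes $s^*$ to $s'$ with probability at least $\gamma_0$.

Precede the blocks by a fixed word leading to $s^*$, and use as many blocks as fit in $T/2$ steps. Under $D_0$ the final state is $s^*$. Under $D_1$ exactly one block is risky with probability at least $1/e$, so the final state is $s'$ with probability at least $\gamma_0/e$. Apply Lemmas 3 and 4 with $\gamma=\gamma_0/3$ and $\beta=\gamma^2/32$. For an effective gadget this gives

$$\ln N_{\rm plan}=\Omega\big(\min\{\sqrt q,\ (q/\kappa)^{1/3}\}\big)\tag{5}$$

whenever the right side tends to infinity.

*Class II, noisy sensor.* Some action $b$ moves some state $s^*$. Take *wait* as safe and $b$ as risky. Then $q=\Theta(T)$ and $\kappa=O(1)$, so (5) gives $\Omega(T^{1/3})$.

*Class III.* Choose $u,v$ with $e=(uv)^\omega\ne eue$, and put $v'=v(uv)^{\omega-1}$, so that $uv'=e$. Choose $s$ such that $s^*=s\cdot e$ differs from $s'=s\cdot eue$. Represent these monoid elements by fixed nonempty words, and use the block

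$$e\ \ u\ \ [\text{zone for }v']\ \ e.$$

With $Z=1$ the block acts as $e$, which fixes $s^*$ and $s'$. With $Z=0$ it acts as $eue$, which takes $s^*$ to $s'$.

For a noisy sensor, use Lemma 5 with $k=2$. Safe blocks have $Z=1$, and risky blocks have $Z=0$ with probability $1/2$. With $\ell=\Theta(T^{1/5})$ and $q=\Theta(T^{4/5})$, (5) gives $\Omega(T^{2/5})$.

For a lossy sensor, take $Z=1$ as safe and $Z=0$ as risky. Let $H$ count the slots whose signals are all "?". Then $H\sim\mathrm{Bin}(\ell,\vartheta)$ for a constant $\vartheta>0$. Filling such a slot does not change the probability of the signals, so $P_0\ge(H/\ell)P_1$ pointwise. Hence $P_*\ge(H/(2\ell)+1/q)P_1$, and a Chernoff bound gives

$$\kappa\le\sum\frac{P_0^2}{P_*}+\sum\frac{P_1^2}{P_*}\le2+\frac4\vartheta+q\,e^{-\vartheta\ell/8}.$$

For a suitable $\ell=\Theta(\log T)$ this is $O(1)$, and (5) gives $\Omega((T/\log T)^{1/3})$.

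*Class IV.* Some word $u$ moves some state $s^*$ around a cycle of length $p\ge2$. After reaching $s^*$, use $q=\Theta(T)$ slots, each empty or filled with $u$. For $r=0,1$, let $\mu_r$ be uniform over the fillings whose number of filled slots is $r$ modulo $p$. The final states are $s^*$ and $s^*\cdot u$ respectively.

Let $P_0,P_1$ be the signal distributions of an empty and a filled slot, and let $\zeta$ be a primitive $p$th root of unity. The signal distribution of $\mu_r$ is proportional to

$$\sum_{k=0}^{p-1}\zeta^{-kr}\Big(\frac{P_0+\zeta^kP_1}2\Big)^{\otimes q}.$$

For either sensor the supports of $P_0$ and $P_1$ meet. Every term with $k\ne0$ therefore has $L_1$ norm $e^{-\Omega(q)}$. The term with $k=0$ is a probability distribution independent of $r$. Lemma 3 applies with $\gamma=1$ and $\Delta=e^{-\Omega(T)}$. □

**PROOF OF THEOREM 2(a).** The upper bound is Proposition 1. For the lower bound we use Lemma 4 twice.

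First apply it with $\beta=0.1$ to $\ell$ single steps, with *wait* safe and *apologize* risky. For a suitable $\ell=\Theta(\log^3T)$, we obtain $\mu_0,\mu_1$ whose signal distributions are within $0.4\,T^{-2}$ in $L_1$. The all-wait word has probability at least $0.9$ under $\mu_0$ and at most $0.1+1/e<0.5$ under $\mu_1$.

The positive and negative parts of $\mu_0-\mu_1$ have a common mass in $[0.4,1]$. Normalize them to $\mu_+$ and $\mu_-$. Their signal distributions are within $T^{-2}$ in $L_1$. Every word drawn from $\mu_-$ contains an apology, whereas $\mu_+$ gives the all-wait word probability at least $0.4$.

Now use the block (offend, $X$, offend, apologize), with $X\sim\mu_-$ when safe and $X\sim\mu_+$ when risky. This gadget is effective with $s^*=$ clear and $s'=$ out. By (3), $\kappa\le1/q$. Since $q=\Theta(T/\log^3T)$, (5) gives $\tilde\Omega(\sqrt T)$. □

**PROOF OF THEOREM 2(b).** *Lower bound.* Use Lemma 5 with $k=w-1$, and with a zone for *right* followed by a zone for *left*. A safe block has $Z\le w-2$, so it fixes cells 1 and 2. A risky block has $Z=w-1$ with probability $2^{2-w}$, and it then takes cell 2 to cell 1. With $\ell=\Theta(T^{1/(2k+1)})$, (5) gives $\Omega(T^{k/(2k+1)})$.

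*Upper bound.* All exponents below are oblivious exponents. Write the moves as $-1,0,1$. The *profile* of a word is the triple $(\mathrm{lo},\mathrm{hi},\sigma)$ of its least prefix sum, greatest prefix sum and total sum, counting the empty prefix. Its *range* is $\mathrm{hi}-\mathrm{lo}$.

We claim that for each $r$, the indicators of the profiles of range at most $r$ have an exponent $\alpha_r<1/2$. For $r=0$ the only such indicator is a box, so $\alpha_0=1/3$.

Let $r\ge1$. The profiles of range at most $r$, together with an absorbing element for larger ranges, form a finite monoid $\Pi$ under concatenation. It is aperiodic: a profile with $\sigma=0$ is idempotent, and the powers of any other profile reach the absorbing element. Cut a word of length $n$ into $q=\lceil n/\ell\rceil$ blocks of length at most $\ell=\lceil n^\eta\rceil$, where $\eta>0$ is chosen below.

*Step 1: label the blocks.* If a block has range below $r$, its label is its profile. Otherwise let $(\mathrm{lo},\mathrm{hi},\sigma)$ and $(\mathrm{lo}',\mathrm{hi}',\sigma')$ be the profiles of its shortest prefix and its shortest suffix of range $r$. Give the block the label

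$$(\mathrm{lo},\ \mathrm{hi},\ \mathrm{lo}+\sigma'-\mathrm{lo}').$$

If the block has range exactly $r$, both pieces visit its two extreme positions, so the label is its profile.

Each piece is a word of range $r-1$ extended by one letter. Summing over the two cut positions therefore shows that every label indicator has exponent $\alpha_{r-1}$.

*Step 2: test that all blocks have range at most $r$.* For block $k$, sum over its intervals $I$ to define

$$Q_k=\sum_I\ \prod_{z=0}^r\Big(\big(\textstyle\sum_{t\in I}x_t\big)^2-z^2\Big).$$

This is a nonnegative integer, and it vanishes exactly when the block has range at most $r$. Expand it into products of letter indicators at distinct positions. There are $O(\ell^{2r+4})$ terms, with bounded degrees and coefficients.

Replacing each $\mathbf 1[x_t=b]$ by $\psi_b(y_t)$ gives estimates $\hat Q_k$. For fixed $x$, they are unbiased, independent and of size $O(\ell^{2r+4})$. By Hoeffding's inequality, Lemma 2 applies to $Q=\sum_kQ_k$ with $\nu=O(n\ell^{4r+8})$. So $\mathbf 1[Q=0]$ has exponent $(1+(4r+8)\eta)/3$.

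*Step 3: multiply the labels.* Let $g$ indicate that the product of the labels in $\Pi$ is a given profile. Fact B provides an approximation $P:\Pi^q\to[0,1]$ of the form (2), with degree $O(\sqrt q\,L^{O(1)})$.

Replace the indicator $z_{k,v}$ that block $k$ has label $v$ by its surrogate $\tilde z_{k,v}$ from Step 1. In each block, define one surrogate as one minus the sum of the others. The resulting function has log-cost $O(\sqrt q\,\ell^{\alpha_{r-1}}L^{O(1)})$. Because $\sum_v\tilde z_{k,v}=1$, it equals

$$\sum_{v\in\Pi^q}P(v)\prod_k\tilde z_{k,v_k}.$$

Put $E_k=\sum_v|\tilde z_{k,v}-z_{k,v}|$. Since $|P|\le1$, this function differs from $P$ at the true labels by at most $\prod_k(1+E_k)-1$. For fixed $x$ the $E_k$ are independent, so the $p$-norm of the difference is at most $\prod_k(1+|E_k|_p)-1$. Increasing the precision parameter of the surrogates by a constant factor makes this $O(e^{-L})$. Thus $g$ has exponent $(1-\eta)/2+\eta\alpha_{r-1}$.

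The indicator of the given profile is $\mathbf 1[Q=0]\,g$. Choosing $\eta=1/(16r+32)$ proves the claim with

$$\alpha_r=\max\big\{5/12,\ \ 1/2-\eta(1/2-\alpha_{r-1})\big\}<1/2.$$

*Step 4: return to the corridor.* A walk of range at most $w-1$ cannot be blocked by both walls. From cell $c$, it ends at

- $1+\sigma-\mathrm{lo}$ if $c+\mathrm{lo}<1$;
- $w+\sigma-\mathrm{hi}$ if $c+\mathrm{hi}>w$;
- $c+\sigma$ otherwise.

If the range is exactly $w-1$, all three cases give $1+\sigma-\mathrm{lo}$, whatever $c$ is. The final cell is therefore determined by the word's profile when its range is below $w-1$, and otherwise by the profile of its shortest suffix of range $w-1$. As in Step 1, the state indicators have exponent $\alpha_{w-2}$. Substituting their surrogates in (4) gives the upper bound. □
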